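\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\eps}{\epsilon}

\title{Uniform Price Auctions Admit Square-Root Regret\\ at Almost Every Valuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bidder in a repeated $K$-unit auction faces opposing bids drawn from an unknown distribution, and sees only its own allocation and price. Potfer and Perchet found special families of instances on which uniform pricing allows regret $\tO(\sqrt T)$. We show that this rate is generic: one algorithm has regret $\tO(K\sqrt T)$ against \emph{every} distribution, for \emph{almost every} valuation. To make this quantitative, we shift the bidder's values by a single random number of density at most $1/\sigma$. For $K\ge3$, the minimax regret under uniform pricing is then $\tilde\Theta(K\min\{\sigma^{-1/4}T^{1/2},T^{3/5}\})$, which is tight in all three parameters. Under discriminatory pricing with $K$ fixed, it is $\tilde\Theta(\min\{\sigma^{-1/5}T^{3/5},T^{2/3}\})$. The two formats are thus separated by a power of $T$ at every noise level, with no assumption on the distribution of opposing bids.
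\end{abstract}

\section{Introduction}

Electricity markets and treasuries trade many identical units at once, usually by one of two rules. Both give the units to the highest bids. Under uniform pricing every unit costs the first rejected bid, while under discriminatory pricing each winning bid is paid in full. Neither rule is truthful for a buyer who wants several units. A returning buyer therefore has to learn how far to shade its bids, and regret measures what this learning costs.

Potfer and Perchet \cite{PP} proposed comparing the two rules by their regret against stochastic opposing bids. Their central finding is a separation under bandit feedback. On certain instances uniform pricing allows regret $\tO(\sqrt T)$, whereas discriminatory pricing forces $\Omega(T^{2/3})$. The fast rate requires one of four conditions: the bidder wants at most two units, its optimal bids are separated from one another, the opposing bids have separated supports, or the opponents are i.i.d.\ with unit demand. Outside these families, the published upper bounds are of order $T^{2/3}$ in both formats.

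We ask how common the fast rate is. We find that a hard uniform price instance requires the opposing distribution to be finely tuned to the bidder's values. For any given distribution, the valuations at which our algorithm misses the square-root rate form a null set. We also determine the optimal regret when the tuning is only possible up to a precision $\sigma$.

\subsection{Related Work}

Br\^anzei et al.\ \cite{BDGH} studied online bidding in uniform price auctions by representing bids as paths in a graph, and proved a lower bound of $\Omega(K\sqrt T)$. Potfer et al.\ \cite{PBRPW} refined the representation and obtained $\tO(K^{4/3}T^{2/3})$ with bandit feedback. For discriminatory pricing, Galgana and Golrezaei \cite{GG} obtained $\tO(KT^{2/3})$. These upper bounds allow adversarial opposing bids. More recent work treats electricity reserve markets \cite{PWG} and budgets \cite{GS}. The closest paper to ours is \cite{PP}. We take from it the model, the description of utility and feedback through marginal CDFs, and the idea of eliminating bids by means of confidence bands.

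In single-unit first price auctions, Achddou et al.\ \cite{ACG} derive fast rates from two ingredients that we also use: quadratic growth in the winning probability, and the small variance of CDF increments. They obtain the growth by assuming a log-concave opposing CDF, and they observe the opposing bids. Kumar et al.\ \cite{KSS} use a bounded density of values as a source of curvature, and Cesa-Bianchi et al.\ \cite{CCCFL} study smooth environments. In those two papers the value is redrawn each round. We perturb it once, as in smoothed analysis \cite{ST}.

That a generic linear perturbation makes an optimum well separated is a classical principle; the isolation lemma \cite{MVV} is a discrete example. Regret bounds governed by the size of the near-optimal set are familiar from continuum-armed bandits \cite{KSU,BMSS}. Our lower bounds build on the hidden-bump construction of Kleinberg and Leighton \cite{KL}.

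\subsection{Contribution}

We give an algorithm whose regret, in either format, is controlled by how much the expected allocation varies among near-optimal bids (Theorem~\ref{thm:main}). For every opposing distribution and almost every valuation, this gives regret $\tO(K\sqrt T)$ under uniform pricing (Theorem~\ref{thm:generic}). Outside a null set of valuations, all four conditions of \cite{PP} can therefore be dropped.

We then find the minimax regret when the values are shifted by noise of scale $\sigma$ (Theorems~\ref{thm:generic} and~\ref{thm:lower}). The algorithm does not need to know $\sigma$. Table~\ref{tab} collects the rates. The upper bound $\tO(KT^{3/5})$ also holds without any noise. This contradicts the $\Omega(T^{2/3})$ lower bound for uniform pricing stated in \cite[Theorem~3]{PP}, and Remark~\ref{rem:error} locates the faulty step in that proof.

\begin{table}[ht]
\centering\small
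\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
& Earlier general bound & Almost every valuation & Minimax with noise $\sigma$\\
\hline
Discriminatory & $\tO(KT^{2/3})$ \cite{GG} & $\tO(KT^{3/5})$ & $\tilde\Theta_K(\min\{\sigma^{-1/5}T^{3/5},T^{2/3}\})$\\
\hline
Uniform & $\tO(K^{4/3}T^{2/3})$ \cite{PBRPW} & $\tO(K\sqrt T)$ & $\tilde\Theta(K\min\{\sigma^{-1/4}T^{1/2},T^{3/5}\})$\\
\hline
\end{tabular}
\caption{Bandit regret against arbitrary opposing distributions. The almost-everywhere bounds have an instance-dependent constant. The symbol $\tilde\Theta_K$ hides a factor between $1$ and $K$. The uniform price lower bound assumes $K\ge3$.}
\label{tab}
\end{table}

\subsection{Technical novelty and Challenges}

A generic valuation makes near-optimal bids close in expected allocation. This alone yields only $T^{3/5}$, as the discriminatory lower bound shows. The square-root rate comes from a procedure, specific to uniform pricing, that transfers accuracy from one bid to a nearby one by playing bids between them. Averaging over windows of units and prices makes the normalized cost of a transfer independent of $K$, up to logarithms.

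Transfers apply only to bids that are ordered coordinatewise, whereas the candidate bids are exponentially many and unordered. We cover the candidates by a distribution that maximizes a concave potential, in the spirit of optimal design \cite{KW}. We then rearrange this distribution onto a totally ordered set without changing its utility.

\section{Models}

\paragraph{Repeated auction}
Let $B=\{b\in[0,1]^K:b_1\ge\dots\ge b_K\}$. The bidder knows the horizon $T$ and its fixed marginal values $v\in B$. In round $t$ it submits $b^t\in B$, and the opposing bids $\beta^t\in B$ are drawn independently from an unknown distribution $\cD$. We write $c_i=\beta_{K+1-i}$, so that $c_1\le\dots\le c_K$, and set $c_0=b_{K+1}=0$.

\paragraph{Allocation and pricing}
The bidder wins $x=\#\{i:c_i\le b_i\}$ units. Its payment is $m=\sum_{i\le x}b_i$ in the discriminatory auction. In the uniform price auction it is $m=xp$, where $p=\max\{b_{x+1},c_x\}$ is the $(K+1)$-st largest of all $2K$ bids. The utility is $u=\sum_{i\le x}v_i-m$.

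\paragraph{Regret}
We work with the normalized quantities
\[
U(b)=\frac{\E[u]}K,\qquad Q(b)=\frac{\E[x]}K,\qquad P(b)=\frac{\E[x+m]}K,\qquad g(b)=\sup_BU-U(b).
\]
We call $g(b)$ the \emph{gap} of $b$. The regret is $R_T=K\,\E\sum_{t\le T}g(b^t)$. A \emph{mixed bid} $\nu$ is a finitely supported distribution on $B$, and functions of bids extend to mixed bids by averaging. A \emph{chain} is a set of bids that is totally ordered coordinatewise.

\paragraph{Feedback}
After each round the bidder sees $x$ and, in the uniform price auction, $p$. Throughout, $L=\lceil10\log_2(2KT)\rceil$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Learning with bandit feedback}

Our bounds depend on the instance through the \emph{allocation spread}
\[
\omega(\eps)=\sup\{Q(\nu)-Q(\nu'):\ \nu,\nu'\text{ mixed bids},\ g(\nu)\le\eps,\ g(\nu')\le\eps\}\in[0,1].
\]
Since mixing is allowed, $\omega$ is concave on $(0,\infty)$. In particular $\omega(\eps)/\eps$ is non-increasing.

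Put $Y(i,y)=\ind{c_i\le y}$, $G(i,y)=\E Y(i,y)$ and $D_y(b)=\#\{i:b_i>y\}$. The next lemma recasts Lemmas~1 and~2 of \cite{PP}; its proof is in Appendix~\ref{app:simple}.

\begin{lemma}\label{lem:basic}
In the discriminatory auction, $u=\sum_i(v_i-b_i)Y(i,b_i)$, and each $Y(i,b_i)$ is observed. In the uniform price auction, $Y(D_y,y)=\ind{p\le y}$ and
\begin{equation}\label{eq:utility}
u=\sum_{i=1}^K(v_i-b_i)Y(i,b_i)+\int_0^1D_y\,Y(D_y,y)\,dy ,
\end{equation}
and $Y(i,y)$ is observed whenever $b_{i+1}\le y\le b_i$.
\end{lemma}

\subsection{Confidence sets}

The algorithm bids on the grid $\mathcal Y=\{0,1/T,\dots,1\}$ and treats opposing bids as rounded up to $\mathcal Y$. This costs at most $2K$ in regret (Lemma~\ref{lem:grid}). In the description and analysis of the algorithm, $U$, $P$ and $g$ refer to this grid game, while $\omega$ keeps its original meaning. The integral in \eqref{eq:utility} becomes an average over the $T$ grid prices $y<1$.

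We maintain a polytope $\cM$ of candidates for $G$. Initially it contains all arrays $H:[K]\times\mathcal Y\to[0,1]$ that are non-increasing in $i$ and non-decreasing in $y$, with the convention $H(0,y)=1$. For an affine function $\phi$, let $\|\phi\|=\max_\cM\phi-\min_\cM\phi$. This is a seminorm. For a point $z=(i,y)$, let $e_z=\|H\mapsto H(z)\|$. The \emph{width} of a bid is
\[
W(b)=\sum_zw_b(z)e_z,\qquad w_b(i,y)=\frac{\ind{b_i=y}}K+\frac{i\,\ind{b_{i+1}\le y<b_i}}{KT},
\]
where the second term is omitted in the discriminatory auction. The weights are at most $1$ and sum to at most $2$. By Lemma~\ref{lem:basic}, $U(b)$, $Q(b)$ and $P(b)$ are linear in $G$. Let $U_H(b)$, $Q_H(b)$, $P_H(b)$ denote the same expressions evaluated at $H$. Comparing their coefficients with $w_b$ gives
\begin{equation}\label{eq:widths}
\|U_H(b)\|\le W(b),\qquad\|Q_H(b)\|\le W(b),\qquad\|P_H(b)\|\le2W(b).
\end{equation}

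Data are collected in \emph{batches}. A batch repeats one \emph{query}, meaning a possibly random bid, $n$ times independently. It records at most $K+T$ statistics $X\in[0,1]$, each with mean $\phi(G)$ for a known affine $\phi$. For each empirical mean $\bar X$, we add to $\cM$ the constraint
\begin{equation}\label{eq:constraint}
\big(\sqrt{\bar X}-\sqrt{L/n}\big)_+^2\le\phi(H)\le\big(\sqrt{\bar X}+\sqrt{L/n}\big)^2 .
\end{equation}
Widths thus never increase. Each query carries a \emph{charge}, which is a known upper bound on its gap. We use two estimation procedures, specified in Appendix~\ref{app:estimate}.

\begin{lemma}\label{lem:estimate}
Suppose that $G$ remains in $\cM$. Let $0<\xi\le\min\{1,\eta\}$ and $g(b)\le\eta$.
\begin{enumerate}
\item[(a)] In both formats, $\textsc{Direct}(b)$ achieves $W(b)\le\xi$ with total charge $O(L\eta/\xi^2)$.
\item[(b)] In the uniform price auction, let $b'\ge b$ satisfy $g(b')\le\eta$, and let $d\ge\max\{\eta,P(b')-P(b)\}$. Then $\textsc{Transfer}(b,b',d)$ achieves $W(b)\le W(b')+\xi$ with total charge $O(Ld\sqrt\eta/\xi^2)$.
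\end{enumerate}
Every query is charged at least $\eta$.
\end{lemma}

When $d$ is of order $\eta$, a transfer saves a factor $\sqrt\eta$. This saving is what separates the two formats.

\subsection{Algorithm}

Algorithm~\ref{alg:main} keeps a convex set $\cA$ of mixed bids, and chooses what to explore with the concave potential
\[
\Phi(\nu)=\sum_ze_z\,w_\nu(z)^{1-1/L}.
\]
To \emph{uncross} $\nu$, draw one uniform number $r\in(0,1)$ and let $b_i$ be the $r$-quantile of the $i$-th marginal of $\nu$. The result is a mixed bid with the same marginals, supported on a chain. Both $w_\nu$ and $U_H(\nu)$ depend only on the marginals, so uncrossing preserves $\Phi$ and membership in $\cA$. Execution stops after round $T$. If $\cM$ ever becomes empty, the algorithm bids arbitrarily.

\begin{algorithm}[ht]
\caption{Elimination along chains}\label{alg:main}
$\eps\gets6$, and $\cA\gets$ all mixed grid bids\;
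\While{$\eps\ge1/T$}{
Pick $H\in\cM$. Set $\hat U=U_H$, $\hat Q=Q_H$ and $\hat U^*=\max_\cA\hat U$\;
Remove from $\cA$ every $\nu$ with $\hat U(\nu)<\hat U^*-2\eps$\;
Let $\nu$ be an uncrossed maximizer of $\Phi$ on $\cA$, and $\Lambda=\eps+\E_{b\sim\nu}|\hat Q(b)-\hat Q(\nu)|$\;
On the support of $\nu$, set $\bar g(b)=\hat U^*+\eps-\hat U(b)+W(b)$, and let $b^\circ$ minimize $\bar g$\;
On the same set, compute the scores $\eta(b)=\eps+\bar g(b)+W(b)+\eps|\hat Q(b)-\hat Q(\nu)|/\Lambda$\;
For each nonempty chain $\cC_j=\{b:2^{j-1}\eps\le\eta(b)<2^j\eps\}$, $j\ge1$, run Algorithm~\ref{alg:chain} with $\eta=2^j\eps$. Before each query of charge $q$, play $b^\circ$ for $\lceil q/\eps\rceil$ rounds\;
$\eps\gets(1-\frac1{4L})\eps$\;
}
Play the last $b^\circ$ in all remaining rounds\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{Chain refinement}\label{alg:chain}
\KwIn{a chain $\cC$ and a bound $\eta$ on its gaps}
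Set $\tau=\eta/(4000L)$ and $\xi=\tau/L$. If $\tau>1$, return\;
Run \textsc{Direct} on $\min\cC$ and $\max\cC$, then call $\textsc{Refine}(\min\cC,\max\cC)$\;
\SetKwProg{Proc}{Procedure}{:}{}
\Proc{$\textsc{Refine}(b^-,b^+)$}{
$\bar d\gets\max_{H\in\cM}[P_H(b^+)-P_H(b^-)]$\;
If $\bar d\le5\tau$, or no element of $\cC$ lies strictly between $b^-$ and $b^+$, return\;
Let $b$ be a median of the elements strictly between them\;
Run $\textsc{Transfer}(b,b^+,\bar d+\eta)$ (uniform) or $\textsc{Direct}(b)$ (discriminatory)\;
Call $\textsc{Refine}(b^-,b)$ and $\textsc{Refine}(b,b^+)$\;
}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\gamma=3/2$ in the uniform price auction and $\gamma=2$ in the discriminatory auction. For every $\cD$, every $v\in B$ and every $\eps_0>0$, Algorithm~\ref{alg:main} satisfies
\[
R_T=O\left(K\eps_0T+KL^8\Big(\frac1{\eps_0}+\frac{\omega(\eps_0)}{\eps_0^{\gamma}}\Big)\right).
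\]
\end{theorem}

\begin{proof}[Proof sketch]
At accuracy $\eps$, the chain has about $1+\omega(\eps)/\eps$ bids that need to be evaluated; monotonicity handles the others. Up to logarithms, a direct evaluation costs $1/\eps$ and a transfer costs $1/\sqrt\eps$ on average. Because $\nu$ maximizes $\Phi$, making its width small reduces $\max_\cA\Phi$. Appendix~\ref{app:upper} gives the full proof.
\end{proof}

\begin{remark}\label{rem:error}
Since $\omega\le1$, Theorem~\ref{thm:main} gives $\tO(KT^{3/5})$ on every uniform price instance, so Theorem~3 of \cite{PP} cannot hold. Its proof changes a bounded density by $\pm1$ on an interval of length $\eps$. The technical lemma that follows it bounds the resulting $\chi^2$ integral by $6\eps^2$, but this integral is of order $\eps$. The discriminatory lower bound of \cite{PP} does not use this step.
\end{remark}

\section{Bandit feedback, beyond worst-case}

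\subsection{Instance-dependent regret}

Fix $\cD$ and a format, and write $U_v$ and $\omega_v$ to show the valuation. The function $V(v)=\sup_bU_v(b)$ is defined and convex on all of $\mathbb R^K$. With $\one=(1,\dots,1)$, put
\[
\delta_h(v)=V(v+h\one)+V(v-h\one)-2V(v),\qquad\kappa(v)=1+\sup_{h>0}\frac{\delta_h(v)}{h^2}.
\]
For $\sigma\in(0,1]$, a random valuation in $B$ is \emph{$\sigma$-smoothed} if it equals $v^0+\theta\one$, where $v^0$ is fixed and $\theta$ has density at most $1/\sigma$. The shift is drawn once, after $\cD$ is fixed, and the bidder knows its resulting values.

\begin{lemma}\label{lem:spread}
We have $\omega_v(\eps)\le\sqrt{8\kappa(v)\eps}$. The function $\kappa$ is finite almost everywhere on each line parallel to $\one$, and hence almost everywhere on $B$. For a $\sigma$-smoothed valuation, $\E_\theta\,\omega_v(\eps)\le\sqrt{8\eps/\sigma}$.
\end{lemma}

\begin{proof}
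Note that $U_{v+h\one}=U_v+hQ$. If $\nu$ and $\nu'$ have gap at most $\eps$ at $v$, then
\[
V(v+h\one)\ge V(v)-\eps+hQ(\nu),\qquad V(v-h\one)\ge V(v)-\eps-hQ(\nu').
\]
Adding these gives
\begin{equation}\label{eq:spread}
\omega_v(\eps)\le\frac{\delta_h(v)+2\eps}h\qquad(h>0).
\end{equation}
The first claim follows by optimizing $h$.

The map $\theta\mapsto V(v^0+\theta\one)$ has a non-decreasing right derivative $\varphi$ with values in $[0,1]$, and
\[
\delta_h(v^0+\theta\one)=\int_0^h[\varphi(\theta+s)-\varphi(\theta-s)]\,ds\le h.
\]
Hence $\kappa$ is finite wherever $\varphi$ is differentiable. By Lebesgue's theorem on monotone functions, this is almost everywhere on the line. Fubini's theorem gives the statement on $B$.

Finally, $\int_{\mathbb R}[\varphi(\theta+s)-\varphi(\theta-s)]\,d\theta\le2s$, so $\E_\theta\delta_h\le h^2/\sigma$. Take $h=\sqrt{2\sigma\eps}$ in \eqref{eq:spread}.
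\end{proof}

\begin{theorem}\label{thm:generic}
Let $\cD$ be any distribution. For almost every $v\in B$ we have $\kappa(v)<\infty$, and for all $T$ Algorithm~\ref{alg:main} satisfies
\[
R_T=\begin{cases}O\big(L^4K\,\kappa(v)^{1/4}\,T^{1/2}\big)&\text{(uniform price)},\\[2pt]
O\big(L^4K\,\kappa(v)^{1/5}\,T^{3/5}\big)&\text{(discriminatory)}.\end{cases}
\]
For every $\sigma$-smoothed valuation,
\[
\E_\theta R_T=\begin{cases}O\big(L^4K\min\{\sigma^{-1/4}T^{1/2},T^{3/5}\}\big)&\text{(uniform price)},\\[2pt]
O\big(L^4K\min\{\sigma^{-1/5}T^{3/5},T^{2/3}\}\big)&\text{(discriminatory)}.\end{cases}
\]
\end{theorem}

\begin{proof}
Combine Theorem~\ref{thm:main} and Lemma~\ref{lem:spread}, with $\eps_0=L^4\kappa^{1/4}T^{-1/2}$ and $\eps_0=L^4\kappa^{1/5}T^{-2/5}$ respectively. For a smoothed valuation, first average Theorem~\ref{thm:main} over $\theta$, then make the same choices with $1/\sigma$ in place of $\kappa$. The second term of each minimum follows from $\omega\le1$, with $\eps_0=L^4T^{-2/5}$ and $\eps_0=L^4T^{-1/3}$.
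\end{proof}

Because Lemma~\ref{lem:spread} holds line by line, ties between values cause no difficulty. For example, the square-root rate holds for almost every flat valuation $v_1=\dots=v_K$.

\subsection{Regret separation}

Flat valuations already show that the smoothed rates cannot be improved in $T$ and $\sigma$, nor in $K$ for uniform pricing.

\begin{theorem}\label{thm:lower}
Let $\sigma\in(0,1/2]$, let $\theta$ be uniform on $[0,\sigma]$, and let $v=(\frac12+\theta)\one$. For every $T$ and every algorithm, there is a distribution $\cD$, not depending on $\theta$, such that
\[
\E_\theta R_T=\begin{cases}\Omega\big(K\min\{\sigma^{-1/4}T^{1/2},T^{3/5}\}\big)&\text{(uniform price, $K\ge3$)},\\[2pt]
\Omega\big(\min\{\sigma^{-1/5}T^{3/5},T^{2/3}\}\big)&\text{(discriminatory, $K\ge1$)}.\end{cases}
\]
\end{theorem}

\begin{proof}[Proof idea]
We give the utility curvature of order $\sigma$, so that its maximizer sweeps a fixed interval as $\theta$ varies. Blocks of length about $\sqrt{\eps/\sigma}$ are spread over this interval, and each may hide a bump of height $\eps$. Under uniform pricing the bumps have width about $\sqrt\eps$, which makes it too costly to find them by observing prices. Under discriminatory pricing their width can be about $\eps$. Appendix~\ref{app:lower} gives the full proof.
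\end{proof}

For fixed $K\ge3$ and fixed $\sigma$, the optimal exponents of $T$ are thus $1/2$ and $3/5$. If $\sigma$ varies with $T$, the two rates still differ by a factor of at least $T^{1/15}$, up to logarithms.

\section{Conclusion}

The square-root rate under uniform pricing holds for every opposing distribution and almost every valuation, and its advantage over discriminatory pricing persists at every noise level. Our discriminatory bounds leave a factor $K$ undetermined, and we have not optimized the logarithms. On the exceptional null set of valuations, structural conditions such as those of \cite{PP} remain useful. Whether a single random shift of the values also helps against adversarial opposing bids is left open.

\appendix
\section*{Appendix}

Appendix~\ref{app:simple} proves the basic properties of the two auctions and the reduction to the grid. Appendix~\ref{app:upper} proves Lemma~\ref{lem:estimate} and Theorem~\ref{thm:main}. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.

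\section{General simplifications}\label{app:simple}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
We have $Y(i,b_i)=\ind{i\le x}$, which proves the discriminatory claims. In the uniform price auction, $p\le y$ holds exactly when at most $K-D_y$ opposing bids exceed $y$, that is, when $c_{D_y}\le y$. The integral in \eqref{eq:utility} is therefore
\[
\int_p^1D_y\,dy=\sum_i(b_i-p)_+=\sum_{i\le x}(b_i-p),
\]
which gives \eqref{eq:utility}. Now let $b_{i+1}\le y\le b_i$. If $x>i$, then $c_i\le c_{i+1}\le b_{i+1}\le y$. If $x<i$, then $c_i>b_i\ge y$. If $x=i$, then $Y(i,y)=\ind{p\le y}$. In each case the feedback determines $Y(i,y)$.
\end{proof}

For fixed opposing bids, $x$, $p$ and $m$ are non-decreasing in $b$. For $b\le b'$, with primes marking the outcome of $b'$, we have $u'-u=\sum_{x<i\le x'}v_i-(m'-m)$. Consequently
\begin{equation}\label{eq:mono}
U(b')-U(b)\le Q(b')-Q(b)\le P(b')-P(b)\le2[Q(b')-Q(b)]+g(b').
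\end{equation}

We also use the fact that replacing each $b_i$ by $\min\{b_i,v_i\}$ never lowers the utility (compare \cite[Lemma~7]{PP}). Indeed, no price rises. Any unit $i$ that is lost has $v_i<c_i$, and its former price was at least $c_i$.

\begin{lemma}\label{lem:grid}
The gap of a grid bid in the original game exceeds its gap in the grid game by at most $2/T$. If two mixed grid bids have grid gap at most $8\eps$, where $\eps\ge1/T$, then their values of $Q$ differ by at most $10\omega(\eps)$.
\end{lemma}

\begin{proof}
Take any bid, cap it at $v$, and round it up to the grid. The price of a unit already won rises by at most $1/T$, and a newly won unit $i$ costs at most $v_i+1/T$. So restricting to grid bids lowers $\sup U$ by at most $1/T$.

Rounding the opposing bids up leaves $Y$ unchanged at grid points. For a grid bid it therefore preserves $Q$, and it lowers $U$ by an amount in $[0,1/T]$. This proves the first claim. The second follows from $\omega(8\eps+2/T)\le\omega(10\eps)\le10\omega(\eps)$.
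\end{proof}

\section{Regret upper bounds}\label{app:upper}

\subsection{Concentration}

Let $\bar X$ be the average of $n$ i.i.d.\ variables in $[0,1]$ with mean $\mu$. Hoeffding's inequality \cite[Theorem~1]{Hoe} states that $\Pr(\bar X\ge q)\le e^{-n\,\mathrm{kl}(q,\mu)}$ for $q\ge\mu$, and likewise for the lower tail. Here $\mathrm{kl}$ is the Bernoulli relative entropy, and $\mathrm{kl}(q,\mu)\ge(\sqrt q-\sqrt\mu)^2$. Thus, conditionally on the history before its batch, a constraint \eqref{eq:constraint} excludes $G$ with probability at most $2e^{-L}$.

There are at most $T$ batches. So $G\in\cM$ holds throughout, except with probability $2T(K+T)e^{-L}\le1/T$. Gaps are at most $2$, so this exception contributes at most $2K$ to the regret. \emph{For the rest of this appendix we assume that $G\in\cM$ throughout.} After a batch, \eqref{eq:constraint} then gives
\begin{equation}\label{eq:conf}
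\|\phi\|\le4\sqrt{L\phi(G)/n}+4L/n .
\end{equation}

\subsection{Estimating one bid}\label{app:estimate}

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
(a) The procedure \textsc{Direct} plays $b$ for $\lceil400L/\xi^2\rceil$ rounds, each charged $\eta$. It records $Y(z)$ for every $z$ with $w_b(z)>0$; these are observed by Lemma~\ref{lem:basic}. By \eqref{eq:conf}, each such point has $e_z\le\xi/4$. Hence $W(b)\le\xi$.

(b) Write $W=W^{\rm u}+W^{\rm p}$, following the two terms of $w_b$. Each part has the form $\frac1N\sum_{s=1}^N\rho_se_{z_s}$:
\begin{itemize}
\item for the \emph{unit part}, $N=K$, $z_s=(s,b_s)$ and $\rho_s=1$;
\item for the \emph{price part}, $N=T$, $z_s=(D_{y_s}(b),y_s)$ and $\rho_s=D_{y_s}(b)/K$, where $y_s=1-s/T$.
\end{itemize}
Define $z'_s$ and $\rho'_s$ from $b'$ in the same way. The procedure \textsc{Transfer} treats the two parts separately, using three properties they share.

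\emph{Monotonicity.} The variable $Y(z_s)$ equals $\ind{s\le x}$ or $\ind{p\le y_s}$, so it is non-increasing in $s$. For $s\le t$ we have $\rho_s\le\rho_t\le\rho_t'\le1$. Moreover $\varsigma[Y(z_t)-Y(z_t')]\ge0$, where $\varsigma=-1$ for the unit part and $\varsigma=1$ for the price part.

\emph{Closeness.} We have
\begin{equation}\label{eq:close}
\frac1N\sum_{t=1}^N\rho_t\,|G(z_t)-G(z'_t)|\le P(b')-P(b)\le d.
\end{equation}
For the unit part the left side is $Q(b')-Q(b)$. For the price part it is $\frac1K\E\int_p^{p'}D_y(b)\,dy$. Since $D_y(b)\le x$ for $y\ge p$, this is at most $\frac1K\E[x(p'-p)]\le\frac1K\E[m'-m]$.

\emph{Probes.} For each $t$, some grid bid $\tilde b$ with $b\le\tilde b\le b'$ reveals both $Y(z_t)$ and $Y(z'_t)$. For the unit part take $\tilde b=(b'_1,\dots,b'_t,b_{t+1},\dots,b_K)$, so that $b_t,b_t'\in[\tilde b_{t+1},\tilde b_t]$. For the price part take $\tilde b_i=\max\{b_i,\min\{y_t,b'_i\}\}$. Then $\tilde b_{i+1}\le y_t\le\tilde b_i$ for each nonzero $i\in\{D_{y_t}(b),D_{y_t}(b')\}$. In both cases Lemma~\ref{lem:basic} applies. By \eqref{eq:mono}, $g(\tilde b)\le g(b')+P(b')-P(\tilde b)\le2d$.

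Fix a part and set $a=\lceil Nd/\sqrt\eta\rceil$. For $t>N$, read $Y$, $G$, $H$ and $e$ as $0$ at $z_t$ and $z'_t$. For $s\in[N]$ define
\[
\chi_s(H)=H(z_s)-\frac1a\sum_{t=s}^{s+a-1}H(z_t),\qquad
\pi_s(H)=\frac\varsigma N\sum_{t=s}^{s+a-1}[H(z_t)-H(z'_t)].
\]
Then $H(z_s)=\chi_s(H)+\varsigma\frac Na\pi_s(H)+\frac1a\sum_{t=s}^{s+a-1}H(z'_t)$, so
\begin{equation}\label{eq:three}
e_{z_s}\le\|\chi_s\|+\frac Na\|\pi_s\|+\frac1a\sum_{t=s}^{s+a-1}e_{z'_t}.
\end{equation}
The procedure runs two batches.

The first batch plays $b$ for $n_1=\lceil400Ld/(\sqrt\eta\,\xi^2)\rceil$ rounds, each charged $\eta$, and records $\chi_s(Y)\in[0,1]$ for all $s$. By monotonicity and telescoping,
\[
\sum_s\chi_s(G)\le\sum_s[G(z_s)-G(z_{s+a-1})]\le a-1\le Nd/\sqrt\eta .
\]
Using \eqref{eq:conf}, Jensen's inequality, $d\ge\eta$ and $\xi\le\sqrt\eta$, we get
\[
\frac1N\sum_s\|\chi_s\|\le4\sqrt{\frac{Ld}{\sqrt\eta\,n_1}}+\frac{4L}{n_1}\le\frac\xi5+\frac{\xi^2}{100\sqrt\eta}\le\frac\xi4 .
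\]

The second batch has $n_2=\lceil400L\sqrt\eta/\xi^2\rceil$ rounds, each charged $2d$. Each round draws $t$ uniformly from $[N]$ and plays the probe for $t$. For all $s$ it records
\[
\ind{s\le t<s+a}\,\varsigma[Y(z_t)-Y(z'_t)]\in\{0,1\},
\]
whose mean is $\pi_s(G)$. Each $t$ lies in at most $a$ windows $[s,s+a)$, and $\rho_s\le\rho_t$ for each of them. So \eqref{eq:close} gives $\frac1N\sum_s\rho_s\pi_s(G)\le ad/N$. Since $N/a\le\sqrt\eta/d\le1/\sqrt\eta$ and $\xi\le\eta$, the same argument yields
\[
\frac1N\sum_s\rho_s\frac Na\|\pi_s\|\le4\sqrt{\frac{NdL}{a\,n_2}}+\frac{4NL}{a\,n_2}\le\frac\xi5+\frac{\xi^2}{100\eta}\le\frac\xi4 .
\]

Now multiply \eqref{eq:three} by $\rho_s/N$ and sum over $s$. As $\rho_s\le\rho'_t$ within each window, the last term contributes at most $\frac1N\sum_t\rho'_te_{z'_t}$. Each part of $W(b)$ therefore exceeds the same part of $W(b')$ by at most $\xi/2$. The total charge is $2(n_1\eta+2n_2d)=O(Ld\sqrt\eta/\xi^2)$.
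\end{proof}

\subsection{Estimating a chain}

\begin{lemma}\label{lem:sandwich}
If $b^-\le b\le b^+$, then $W(b)\le W(b^-)+2W(b^+)+P(b^+)-P(b^-)$.
\end{lemma}

\begin{proof}
If $\phi^-\le\phi\le\phi^+$ on $\cM$, then $\|\phi\|\le\|\phi^-\|+\|\phi^+\|+\phi^+(G)-\phi^-(G)$. Applying this to $H(i,b_i^-)\le H(i,b_i)\le H(i,b_i^+)$ gives
\[
W^{\rm u}(b)\le W^{\rm u}(b^-)+W^{\rm u}(b^+)+Q(b^+)-Q(b^-),
\]
which settles the discriminatory case.

For the price part, fix a grid price $y<1$. Let $D^-\le D\le D^+$ be the values of $D_y$ at the three bids. Since $b_i^+>y$ for $i\le D$, every $H\in\cM$ satisfies
\[
D\,H(D^+,y)\le D\,H(D,y)\le D^-H(D^-,y)+\sum_{D^-<i\le D}H(i,b_i^+).
\]
Let $\Gamma_y$ be the rightmost expression minus the leftmost one, evaluated at $Y$. Then
\begin{equation}\label{eq:pricepart}
D\,e_{(D,y)}\le D^+e_{(D^+,y)}+D^-e_{(D^-,y)}+KW^{\rm u}(b^+)+\E\Gamma_y .
\end{equation}
Write $x^\pm,p^\pm,m^\pm$ for the outcomes of $b^\pm$. By Lemma~\ref{lem:basic},
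\[
\Gamma_y=D^-\ind{p^-\le y}+\#\{i:D^-<i\le\min(D,x^+)\}-D\,\ind{p^+\le y}.
\]
There are three cases.
\begin{itemize}
\item If $y\ge p^+$, then $\Gamma_y\le0$.
\item If $p^-\le y<p^+$, then $D^-\le x^-\le x^+$, so $\Gamma_y\le x^+$.
\item If $y<p^-$, then $D^-\ge x^-$, so $\Gamma_y\le x^+-x^-$.
\end{itemize}
Hence $\frac1T\sum_y\Gamma_y\le x^+(p^+-p^-)+(x^+-x^-)p^-=m^+-m^-$. Summing \eqref{eq:pricepart} over $y$ and dividing by $KT$ gives
\[
W^{\rm p}(b)\le W^{\rm p}(b^-)+W^{\rm p}(b^+)+W^{\rm u}(b^+)+\E[m^+-m^-]/K .
\]
Adding the bound for the unit part proves the lemma.
\end{proof}

\begin{lemma}\label{lem:chain}
Suppose $g\le\eta$ on the chain $\cC$, and let $\Delta=P(\max\cC)-P(\min\cC)$. Algorithm~\ref{alg:chain} ends with $W(b)\le\eta/(500L)$ for all $b\in\cC$. Its total charge, even if it is interrupted, is $O(L^7(\eta^{-1}+\Delta\eta^{-\gamma}))$.
\end{lemma}

\begin{proof}
The target width is $8\tau$. If $\tau>1$ it already holds, because $W\le2$. Otherwise $\xi\le\min\{1,\eta\}$, and Lemma~\ref{lem:estimate} applies.

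A grid chain has at most $KT+1$ elements, so splits occur at no more than $L-1$ depths of the recursion. By induction, a median evaluated at depth $r\ge0$ has width at most $(r+2)\xi\le\tau$. Every call therefore starts with $W(b^\pm)\le\tau$. Writing $\delta=P(b^+)-P(b^-)$, we get from \eqref{eq:widths} that
\[
\delta\le\bar d\le\delta+4\tau .
\]
A bid that is never evaluated lies inside a call with $\bar d\le5\tau$. By Lemma~\ref{lem:sandwich}, its width is at most $8\tau$.

The two initial evaluations cost $O(L^5/\eta)$. A call that splits has $\delta>\tau$, and hence $\bar d+\eta=O(L\delta)$. Its evaluation costs $O(L^6\delta\eta^{-3/2})$ in the uniform price auction, and $O(L^5/\eta)=O(L^6\delta\eta^{-2})$ in the discriminatory auction. Since $P$ is monotone, the numbers $\delta$ at any one depth sum to at most $\Delta$. Summing over depths completes the proof.
\end{proof}

\subsection{Analysis of the elimination algorithm}

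Call one pass through the loop of Algorithm~\ref{alg:main} an \emph{epoch}, and let $b^*$ be optimal in the grid game.

\begin{lemma}\label{lem:epoch}
At the start of an epoch with parameter $\eps$, we have $b^*\in\cA$ and $\max_\cA\Phi\le\eps$. In that epoch $g(b^\circ)\le4\eps$, and the total charge is $O(L^7(\eps^{-1}+\omega(\eps)\eps^{-\gamma}))$.
\end{lemma}

\begin{proof}
Put $\alpha=1/L$, and let $Z=K(T+1)$ be the number of points $z$. For $w\in[0,1]$ we have
\begin{equation}\label{eq:power}
w\le w^{1-\alpha}\le2(w+2^{-L}),
\end{equation}
as one sees by comparing $w$ with $2^{-L}$. The choice of $L$ gives $Z2^{-L}\le1/(32LT)$. Hence initially $\Phi\le2(2+Z2^{-L})\le6$. We now assume the first claim for some epoch, and prove the other claims for this epoch and the first claim for the next. Unless marked otherwise, widths refer to the start of the epoch.

\emph{Elimination.} By \eqref{eq:power}, $W\le\Phi\le\eps$ on $\cA$. Then \eqref{eq:widths} gives $|\hat U^*-U(b^*)|\le\eps$ and $\hat U(b^*)\ge\hat U^*-2\eps$. So $b^*$ survives, and $g(b)\le\bar g(b)$ for every $b$ in the support of $\nu$. Since $\nu$ survives, $\bar g(\nu)\le4\eps$. It follows that
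\[
g(b^\circ)\le4\eps,\qquad g(\nu)\le4\eps,\qquad\E_{b\sim\nu}\eta(b)\le7\eps .
\]
All scores are at least $\eps$, so the chains $\cC_j$ partition the support of $\nu$. On $\cC_j$ we have $g\le2^j\eps$, so Lemma~\ref{lem:chain} applies.

\emph{Charge.} Draw $b,b'$ independently from $\nu$. Let $\nu^+$ output $b$ if $Q(b)\ge Q(\nu)$ and $b'$ otherwise, and let $\nu^-$ output the other one. Then
\[
g(\nu^+)+g(\nu^-)=2g(\nu)\le8\eps,\qquad Q(\nu^+)-Q(\nu^-)=\E_{b\sim\nu}|Q(b)-Q(\nu)| .
\]
By Lemma~\ref{lem:grid}, the last quantity is at most $10\omega(\eps)$. Replacing $Q$ by $\hat Q$ changes it by at most $2W(\nu)\le 2\eps$, so $\Lambda\le3\eps+10\omega(\eps)$.

For $b\in\cC_j$, since $\Lambda\ge\eps$,
\[
|Q(b)-\hat Q(\nu)|\le W(b)+|\hat Q(b)-\hat Q(\nu)|\le\frac\Lambda\eps\,\eta(b)\le2^j\Lambda .
\]
By \eqref{eq:mono}, $P$ therefore varies by at most $5\cdot2^j\Lambda$ on $\cC_j$. Lemma~\ref{lem:chain} bounds the total charge by
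\[
\sum_{j\ge1}O\Big(L^7\big[(2^j\eps)^{-1}+2^j\Lambda(2^j\eps)^{-\gamma}\big]\Big)=O\big(L^7(\eps^{-1}+\Lambda\eps^{-\gamma})\big).
\]
This is the claimed bound, because $\eps^{1-\gamma}=O(\eps^{-1})$ for $\eps\le6$.

\emph{Progress.} Mark by ``new'' the quantities at the end of the epoch. On $\cC_j$ we have $2^j\eps\le2\eta(b)$, so Lemma~\ref{lem:chain} gives $W^{\rm new}(\nu)\le14\eps/(500L)\le\eps/(32L)$. With \eqref{eq:power} and $\eps\ge1/T$, this yields $\Phi^{\rm new}(\nu)\le\eps/(8L)$.

Take any surviving $\nu'\in\cA$, and abbreviate $w=w_\nu$ and $w'=w_{\nu'}$. The set $\cA$ is convex and $\nu$ maximizes $\Phi$ on it, so the derivative of $\Phi$ at $\nu$ towards $\nu'$ is not positive. In particular no point has $e_z>0$ and $w'(z)>w(z)=0$, as this would make the derivative $+\infty$. Computing the derivative gives
\[
\sum_{z:\,w(z)>0}e_z\,w'(z)\,w(z)^{-\alpha}\le\Phi(\nu)\le\eps .
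\]
Split the sum defining $\Phi^{\rm new}(\nu')$ into two. The points with $w'(z)\le2w(z)$ contribute at most $2\Phi^{\rm new}(\nu)$. At the remaining points with $e_z>0$, we have $e_z^{\rm new}\le e_z$ and $w'(z)^{1-\alpha}\le2^{-\alpha}w'(z)w(z)^{-\alpha}$. Using $2^{-\alpha}\le1-\alpha/2$, we conclude that
\[
\Phi^{\rm new}(\nu')\le\frac\eps{4L}+2^{-\alpha}\eps\le\Big(1-\frac1{4L}\Big)\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider an epoch with parameter $\eps$. A query of charge $q\ge\eps$ is preceded by $\lceil q/\eps\rceil$ rounds of gap at most $4\eps$. This has two consequences. The total gap of the epoch is at most $10$ times its total charge. Also, every initial segment of the epoch has average gap at most $5\eps$.

By the second fact, the epochs with $\eps<\eps_0$ contribute a total gap of at most $5\eps_0T$. For $\eps\ge\eps_0$ we have $\omega(\eps)/\eps\le\omega(\eps_0)/\eps_0$. So by the first fact and Lemma~\ref{lem:epoch}, such an epoch contributes
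\[
O\Big(L^7\sqrt{\eps_0/\eps}\,\big(\eps_0^{-1}+\omega(\eps_0)\eps_0^{-\gamma}\big)\Big).
\]
Over these epochs the factors $\sqrt{\eps_0/\eps}$ form a geometric sequence with sum $O(L)$.

If the loop ends, its last epoch has $\eps\le2/T$, so the remaining rounds contribute at most $8$. Multiply by $K$, and add $2K$ for the grid and $2K$ for the event $G\notin\cM$. These $O(K)$ terms are absorbed in the bound, since $\eps_0T+1/\eps_0\ge2$.
\end{proof}

\section{Regret lower bounds}\label{app:lower}

We prove Theorem~\ref{thm:lower} by drawing $\cD$ from a prior that does not depend on $\theta$.

\subsection{The perturbations}

Let $I=[0,1/16]$ and set
\[
\eps=10^{-7}\cdot\begin{cases}\min\{\sigma^{-1/4}T^{-1/2},T^{-2/5}\}&\text{(uniform)},\\
\min\{\sigma^{-1/5}T^{-2/5},T^{-1/3}\}&\text{(discriminatory)},\end{cases}
\qquad\ell=\min\Big\{\frac14\sqrt{\frac\eps\sigma},\frac1{16}\Big\}\ge\frac{\sqrt\eps}4 .
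\]
The \emph{blocks} are those intervals $[9r\ell,(9r+1)\ell]$, $r=0,1,\dots$, that are contained in $I$. Their total length is at least $1/160$. Cut each block into $n$ open \emph{cells} of width $h=\ell/n$, where
\[
n=\lceil48\ell/\sqrt\eps\rceil\quad\text{(uniform)},\qquad n=\lfloor\ell/(16\eps)\rfloor\quad\text{(discriminatory)}.
\]
In the uniform case, $h\ge\sqrt\eps/96$ and $n\ge\min\{\sigma^{-1/2},\eps^{-1/2}\}$. In the discriminatory case, $n\ge\frac1{512}\min\{(\sigma\eps)^{-1/2},\eps^{-1}\}$. In both cases it follows that
\begin{equation}\label{eq:params}
n\ge12,\qquad h\ge16\eps,\qquad\eps^2T\le10^{-7}n .
\end{equation}

Independently for each block, do nothing with probability $1/2$. Otherwise choose one of its cells uniformly, and place on it a symmetric tent function of height $\eps$. Let $\zeta$ be the sum of these tents. Then $0\le\zeta\le\eps$ and $|\zeta'|\le2\eps/h\le1/8$.

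Write $\theta=\sigma y_0$, with $y_0$ uniform on $[0,1]$. Regret is nonnegative, so it is enough to consider $y_0$ in a block, at the cost of a factor $160$. Fix such a $y_0$, and fix the tents in all other blocks. Let $C_1,\dots,C_n$ be the cells of the block of $y_0$, and let $C_0=\emptyset$. \emph{Instance $j$} has the tent of this block on $C_j$; instance $0$ has none there. From now on $v$ denotes the common value $\frac12+\sigma y_0\le\frac{17}{32}$.

All opposing bids will lie in $I\cup\{1\}$. We may then assume that the algorithm never bids above $v$. Indeed, capping $b$ at $v$ does not lower the utility, and the outcome $(x',p')$ of the capped bid determines the outcome of $b$. If $b$ has $r$ entries equal to $1$, then $x=\max\{x',r\}$. The price is $1$ if $x'<r$, and $\max\{b_{x+1},p'\}$ otherwise.

For each format we will define a scale $k$, an interval $J(b)$ and a number $\Psi_0$. With $\Psi=KU/k$, they will have the following properties.
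\begin{enumerate}
\item[(A)] In instance $j\ge0$, every bid satisfies $\Psi(b)\le\Psi_0-|J(b)|/32+\eps\,\ind{J(b)\cap C_j\ne\emptyset}$.
\item[(B)] We have $\sup\Psi\ge\Psi_0$ in instance $0$, and $\sup\Psi\ge\Psi_0+3\eps/8$ in instance $j\ge1$.
\item[(C)] The relative entropy of the feedback to $b$ in instance $0$, with respect to that in instance $j$, is at most $18\eps^2\,\ind{J(b)\cap C_j\ne\emptyset}+10^5\eps\,|J(b)\cap C_j|$.
\end{enumerate}

\subsection{The hard instance for the discriminatory auction}

For $y\in I$ let
\[
F(y)=\frac14\exp\Big(\int_0^y\frac{ds}{\frac12-(1-\sigma)s}\Big),
\]
and keep $F$ constant on $[1/16,1)$. On $I$ we have $\frac14\le F\le0.3$ and $\frac12\le F'\le1$. Let $c_2=\dots=c_K=1$. Let $c_1$ have CDF $F+\zeta$ on $[0,1)$, with its remaining mass at $1$. Take $k=1$, $J(b)=\{b_1\}$ and $\Psi_0=(v-y_0)F(y_0)$.

Here $\Psi(b)=(v-b_1)(F+\zeta)(b_1)$. The derivative of $(v-y)F(y)$ equals $\sigma F'(y)(y_0-y)$ on $I$, and is at most $-1/4$ beyond $I$. Hence
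\[
\Psi(b)\le\Psi_0-\tfrac\sigma4(b_1-y_0)^2+\zeta(b_1).
\]
If $b_1$ lies in another block, then $\ell=\frac14\sqrt{\eps/\sigma}$ and $|b_1-y_0|\ge8\ell$, so the quadratic term is at least $\eps$. This proves (A).

Bidding $y_0$ earns at least $\Psi_0$. In instance $j\ge1$, bidding the center of $C_j$ earns at least $\Psi_0-\sigma\ell^2+\frac7{16}\eps\ge\Psi_0+\frac38\eps$. This proves (B).

The feedback is a Bernoulli variable with mean in $[\frac14,\frac13]$. Its means in instances $0$ and $j$ differ by at most $\eps\ind{b_1\in C_j}$. Bounding relative entropy by the $\chi^2$ divergence proves (C).

\subsection{The hard instance for the uniform price auction}

Let $k=\lfloor K/3\rfloor$. For $y\in I$ let
\[
F(y)=\frac98-\frac78\exp\Big(-\int_0^y\frac{ds}{1-2(1-\sigma)s}\Big),
\]
and keep $F$ constant on $[1/16,1)$. On $I$ we have
\begin{equation}\label{eq:ode}
2\big(\tfrac12+\sigma y-y\big)F'=\tfrac98-F,\qquad\tfrac14\le F\le\tfrac5{16},\qquad\tfrac{13}{16}\le F'\le1 .
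\end{equation}
Define CDFs $G_i=G(i,\cdot)$ by $G_i(1)=1$ and, on $[0,1)$,
\[
G_i=\begin{cases}1,&i\le k,\\F+\zeta,&k<i\le2k,\\F-\frac1{16},&2k<i\le3k,\\0,&i>3k.\end{cases}
\]
They are non-decreasing in $y$ and non-increasing in $i$. Applying their quantile functions to one uniform variable therefore gives valid opposing bids, which are equal within each of the four groups. Let $J(b)=[b_{2k+1},b_{k+1}]$, and write $s=b_{2k+1}$ for its left endpoint.

\paragraph{Utility}
Expanding $(v-b_i)G_i(b_i)$ as an integral in \eqref{eq:utility} gives
\[
KU(b)=v\sum_iG_i(0)+\int_0^1\psi(D_y(b),y)\,dy,\qquad
\psi(i,y)=\sum_{r\le i}\big[(v-y)G_r'(y)-G_r(y)+G_i(y)\big].
\]
First take $\zeta=0$, and put $\lambda=2(v-y)F'-(\frac98-F)$. Since $(v-y)F'\ge0$, we find:
\begin{itemize}
\item $\psi(i,y)=0$ for $i\le k$;
\item $\psi(i,y)\le k[(v-y)F'-(1-F)]\le k(\frac{17}{32}-\frac{11}{16})\le-k/8$ for $k<i\le2k$;
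\item $\psi(i,y)\le k\lambda(y)$ for $i>2k$, with equality at $i=3k$.
\end{itemize}
By \eqref{eq:ode}, $\lambda=2\sigma F'\cdot(y_0-y)$ on $I$, and $\lambda\le-13/16$ beyond $I$. Thus $\lambda$ has the sign of $y_0-y$. It satisfies $|\lambda|\ge\sigma|y-y_0|$ everywhere, and $|\lambda|\le2\sigma|y-y_0|$ on $I$.

Let $\Psi_0$ be the value of $\Psi$, for $\zeta=0$, when the first $3k$ bids equal $y_0$ and the others are $0$. Note that $D_y(b)>2k$ exactly for $y<s$, and $D_y(b)\le k$ exactly for $y\ge b_{k+1}$. So for $\zeta=0$,
\[
\Psi(b)\le\Psi_0-\int_s^{y_0}\lambda-\frac{|J|}8\le\Psi_0-\frac\sigma2(s-y_0)^2-\frac{|J|}8 .
\]
By \eqref{eq:utility}, the tents add to $\Psi(b)$ the nonnegative amount
\[
\frac1k\sum_{k<i\le2k}(v-b_i)\zeta(b_i)+\frac1k\int_JD_y\,\zeta(y)\,dy\le\max_J\zeta+2\eps|J| .
\]
Suppose $J$ meets another block. Then $\ell=\frac14\sqrt{\eps/\sigma}$, and either $|J|\ge\ell$ or $|s-y_0|\ge7\ell$. In both cases $|J|/16+\frac\sigma2(s-y_0)^2\ge\eps$. Since $2\eps\le1/32$, this proves (A).

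For (B), put the first $3k$ bids at $y_0$ in instance $0$, and at the center of $C_j$ in instance $j\ge1$. The first choice earns at least $\Psi_0$. The second earns at least $\Psi_0-\sigma\ell^2+\frac7{16}\eps\ge\Psi_0+\frac38\eps$.

\paragraph{Feedback}
The pair $(x,p)$ is a function of the following observation, which has four cases.
\begin{enumerate}
\item $c_{3k}\le s$, together with the value of $c_{3k}$. The law of this part does not depend on $\zeta$.
\item $c_{2k}\le s<c_{3k}$. This has probability $\frac1{16}+\zeta(s)\ge\frac1{16}$.
\item $s<c_{2k}\le b_{k+1}$, together with the value of $c_{2k}$. Its density is $F'+\zeta'$, which is at least $\frac12$ on $I$.
\item $c_{2k}>b_{k+1}$. This has probability $1-(F+\zeta)(b_{k+1})\ge\frac12$.
\end{enumerate}
The $\chi^2$ divergence of this observation between instances $0$ and $j$ is therefore at most
\[
(16+2)\eps^2\,\ind{J\cap C_j\ne\emptyset}+2(2\eps/h)^2\,|J\cap C_j| .
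\]
Since $h\ge\sqrt\eps/96$, we have $2(2\eps/h)^2\le10^5\eps$. This proves (C).

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\mathbb P_j$ and $\E_j$ refer to the whole interaction in instance $j$. Put
\[
S=\sum_{t\le T}|J(b^t)|,\qquad N_j=\#\{t\le T:J(b^t)\cap C_j\ne\emptyset\}.
\]
If $\E_0S>\eps T$, then (A) and (B) show that the regret in instance $0$ is at least $k\eps T/32$.

Suppose instead that $\E_0S\le\eps T$. An interval $J$ meets at most $2+|J|/h$ of the cells $C_j$, so $\sum_j\E_0N_j\le3T$. By (C) and the chain rule,
\[
\sum_{j=1}^n\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le54\eps^2T+10^5\eps\,\E_0S\le2\cdot10^5\eps^2T .
\]
Pinsker's inequality, Jensen's inequality and \eqref{eq:params} now give
\[
\frac1n\sum_{j=1}^n\E_jN_j\le\frac{3T}n+T\sqrt{\frac{10^5\eps^2T}n}\le\frac T2 .
\]
By (A) and (B), in instance $j\ge1$ each round not counted in $N_j$ has regret at least $3k\eps/8$. The average regret over these instances is thus at least $3k\eps T/16$.

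The prior gives weight $1/2$ to instance $0$ and spreads the rest evenly. In either case, the conditional expected regret is at least $k\eps T/64$. Averaging over the other tents and over $y_0$ gives
\[
\E_\zeta\E_\theta R_T\ge\frac{k\eps T}{64\cdot160}.
\]
Some fixed $\zeta$ attains this bound. Substituting the values of $k$ and $\eps$ proves the theorem. \qed

\end{document}
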